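# Online PDP in tram mode: no constant fleet augmentation gives a constant ratio for journey times, even with transfers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider vehicles that circulate in one direction on a circuit with $n+1$ stations and serve requests released over time. The objective is the total journey time of the passengers, up to an additive term of one lap per passenger. The online operator has $s$ times as many vehicles as the offline optimum.

We prove that no constant $s$ yields a constant competitive ratio. This holds even if the operator may randomize and may let passengers change vehicles arbitrarily often, while the optimum allows no transfers. For fixed $s$ and large $n$ the ratio is $(\log n)^{\Omega(1/s)}$, and a constant ratio requires $s=\Omega(\log\log n)$. The same construction rules out $O(1)$-speed $O(1)$-competitive algorithms for the average flow time of packets in a line network.

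We also determine the cost of forbidding transfers. Against an optimum that may use them, the best ratio without transfers is $n^{\Theta(1/s)}$ for fixed $s\ge 8$ and large $n$, both online and offline. A constant ratio is then attainable exactly from $s=\Theta(\log n)$ on. For online algorithms with transfers, a gap between $\log\log n$ and $\log n$ remains.

## 1 Introduction

Bsaybes, Quilliot and Wagler [6] model a fleet of autonomous vehicles on a closed site as an online Pickup-and-Delivery Problem (PDP). In their *tram mode*, the vehicles follow a fixed circuit in a fixed direction. They analyze the total tour length and name the waiting time of the passengers as a subject for future work. They also recommend avoiding transfers between vehicles where possible.

This paper studies two resulting questions. How many additional vehicles does an operator need in order to keep journey times close to those of a planner who knows all requests? How much do transfers help? Giving the online algorithm extra resources in this way goes back to Kalyanasundaram and Pruhs [11].

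For the *maximum* waiting time, serving requests in successive batches is a known remedy [2, 8]. The *average* is harder to control, because one long ride can compete for a seat with many short ones.

With transfers, tram mode is closely related to store-and-forward packet routing on a line. For that model, Antoniadis et al. [1] show that any constant speed-up gives a constant ratio for the maximum flow time. They also show that no constant ratio is possible for the average flow time without a speed-up. The recent work [5] treats the maximum flow time. Im and Moseley [10] obtain constant ratios for the total flow time with constant speed-up in trees where all jobs enter at the root. We know of no earlier result that decides whether a constant speed-up suffices for the average flow time on a line with arbitrary origins.

Other related results concern jobs that occupy all their resources simultaneously. Logarithmic augmentation suffices for file transfers in networks [7] and under packing constraints [9, 14]. Superconstant lower bounds on the speed are known when job sizes are hidden [9] and for general constraint matrices [14]. They do not cover a line on which every request is fully known at its release and can be stored at every station.

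Section 2 describes the model, and Section 3 reduces it to time slots. Section 4.1 settles the case without transfers. Section 4.2 contains the main result, a lower bound that survives arbitrary transfers. Section 4.3 applies it to line networks.

The main construction leaves the online algorithm with costly unfinished work while the adversary keeps cheap work. This principle is familiar from lower bounds for weighted flow time [4]. Our passengers have no weights, and the main difficulty is to keep them from bypassing congestion by changing vehicles.

## 2 Problem description and model

A circuit $C=(v_0,\dots,v_n)$ has arcs of positive length and total length $|C|$. Each vehicle has $\mathrm{Cap}$ seats and starts at $v_0$. It moves along $C$ at speed at most one and may wait at stations. Boarding takes no time, and vehicles do not block each other.

A request sequence $\sigma$ consists of $m$ passengers. Each has a release date, an origin and a different destination, all revealed at the release date. As in the offline tram algorithm of [6], the members of a group may travel separately. The *route* of a passenger is the part of $C$ from origin to destination. The *journey time* is the time from release to arrival.

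A transportation schedule is *direct* (non-preemptive) if every passenger uses a single vehicle. Otherwise, passengers may leave a vehicle at an intermediate station and board another one later.

Let $OPT(\sigma)$ be the minimum total journey time with $k$ vehicles, and let $OPT_{\rm dir}(\sigma)\ge OPT(\sigma)$ be the minimum over direct schedules. Let $s\ge1$ be an integer. An algorithm with $sk$ vehicles is *$c$-competitive* if its total journey time satisfies

$$\mathbb E[ALG(\sigma)]\le c\,\bigl(OPT(\sigma)+m|C|\bigr)\qquad\text{for all }\sigma .$$

Competitiveness *against the direct optimum* is defined with $OPT_{\rm dir}$ in place of $OPT$. The sequence $\sigma$ does not depend on the random choices of the algorithm.

The additive term discounts the trivial advantage of a planner who parks a vehicle where the next request will appear. It makes the lower bounds stronger. Throughout, $\kappa=k\cdot\mathrm{Cap}$, and logarithms have base 2.

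## 3 Scenarios: combinations of transfers and fleet sizes

In the morning and evening scenarios of [6], all routes share an arc, so the system is essentially one queue. We treat the general scenario with arbitrary origins and destinations, once for direct schedules and once with transfers. In both cases it is convenient to count time in laps.

A *slot instance* consists of a line of arcs, numbered from left to right, and of passengers $j$. Each passenger has a release slot $r_j\in\mathbb Z$ and a route, which is an interval of arcs. A *slot schedule of capacity $q$* satisfies two conditions:

- every passenger crosses the arcs of its route in order, in non-decreasing slots, and not before slot $r_j$;
- in every slot, at most $q$ passengers cross any given arc.

If the last crossing of $j$ occurs in slot $t$, its *flow time* is $F_j=t-r_j+1$. The schedule is *direct* if every passenger crosses its whole route within one slot. It is *online* if the crossings in slot $t$ depend only on the passengers released up to slot $t$.

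We use the fact that intervals covering no arc more than $q$ times can be split greedily into $q$ classes of disjoint intervals [12]. As in [6], each class can be given one seat.

**Lemma 1.** *Place a slot instance with at most $n$ arcs on $v_0,\dots,v_n$, and release passenger $j$ at time $r_j|C|$.*

*(a) A slot schedule of capacity $\kappa$ yields a transportation schedule for $k$ vehicles with journey times at most $F_j|C|$. Passengers change vehicles only where their slot changes.*

*(b) A transportation schedule for $sk$ vehicles yields a slot schedule of capacity $s\kappa$ such that the journey time of $j$ is at least $(F_j-1)|C|$. A direct one also yields a direct slot schedule of capacity $2s\kappa$ with this property. Online algorithms yield online slot schedules.*

*Proof.* Identify slot $t$ with the time window $[t|C|,(t+1)|C|)$.

For (a), all vehicles drive one lap per window. The rides of that slot are assigned to the $\kappa$ seats by interval coloring.

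For (b), assign each crossing to the window in which it starts. A vehicle starts to traverse a given arc at most once per window, so the capacity is $s\kappa$.

For a direct schedule, assign the whole route to the window of the pickup instead. Consider the passengers picked up by one vehicle in one window whose routes contain an arc $e$. Each crosses $e$ on the traversal starting in this window, if there is one, or on the first traversal starting after it. Hence there are at most $2\,\mathrm{Cap}$ of them.

Both assignments use only the behavior of the algorithm up to the end of the current window. □

Our lower bounds are built from *gadgets*, which are slot instances with a prescribed range of arcs and slots. The *backlog* $W$ of a gadget is the sum, over its slots, of the number of its passengers that are released but have not arrived at the end of the slot. Thus $W\le\sum_j(F_j-1)$.

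Suppose that a slot schedule of capacity $\kappa$ has total flow time $F^*$. Since $m\le F^*$, Lemma 1 shows that a $c$-competitive algorithm satisfies

$$\mathbb E[W]\le 2c\,F^* . \tag{1}$$

If that slot schedule is direct, (1) also holds for algorithms that are $c$-competitive against the direct optimum.

## 4 Online algorithms and competitive analysis

### 4.1 Tram mode without transfers

**Online algorithm.** We combine batching [2, 8] with a standard classification of intervals by separating points, as used in call control [3].

Consider a line with $n'$ arcs, and integers $K\ge1$ and $B\ge2$ with $B^K>n'$. The *level* of arc $e$ is the largest $\ell$ such that $B^\ell$ divides $e$, so $0\le \ell<K$. A *cell* of level $\ell$ is a maximal run of arcs of level at most $\ell$. It contains at most $B-1$ arcs of level exactly $\ell$, called its *anchors*.

If $\ell$ is the highest level on a passenger's route, the passenger is assigned to the cell of level $\ell$ that contains the route. The route then contains an anchor of this cell.

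**SIB ("Serve In Batches"), run separately in every cell**

- If no batch is in progress and passengers are waiting, they all form a new batch.
- Let $H$ be the largest number of passengers in the batch whose routes contain the same anchor. Split the batch into $2H$ classes of disjoint routes.
- Serve $4\kappa$ classes per slot, for $\lceil H/(2\kappa)\rceil$ slots.

The split exists because a route containing an arc $e$ also contains the nearest anchor on one of the two sides of $e$, possibly $e$ itself. Cells of the same level are disjoint. Hence SIB produces a direct slot schedule of capacity $4K\kappa$.

**Lemma 2.** *The total flow time of SIB is at most $8B$ times that of any slot schedule of capacity $\kappa$, with or without transfers.*

*Proof.* Fix a cell. Let its $i$-th batch start in slot $b_i$, have parameter $H_i=\kappa x_i$, and last $T_i$ slots. Put $x_0=0$ and $T_0=1$. Then $T_i-1\le x_i/2$.

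Batch $i$ has at most $(B-1)\kappa x_i$ members. They were all released in the $T_{i-1}$ slots ending with $b_i$. So each has flow time at most

$$T_{i-1}+T_i-1\le 1+\frac{x_{i-1}+x_i}{2} .$$

If the cell has $m'$ passengers, their total flow time is therefore at most $m'+(B-1)\kappa\sum_i x_i^2$.

Let $\Phi_i$ be the total flow time of batch $i$ in the comparison schedule. Consider the $H_i$ members that share an anchor. The $a$-th of them to cross it has flow time at least $a/\kappa-(T_{i-1}-1)$. Summing over $a$ gives

$$\Phi_i\ge\frac\kappa2\,\max\{0,\;x_i-x_{i-1}/2\}^2 .$$

Hence $x_i\le x_{i-1}/2+\sqrt{2\Phi_i/\kappa}$. The triangle inequality for the Euclidean norm yields $\kappa\sum_i x_i^2\le 8\sum_i\Phi_i$. Since $m'\le\sum_i\Phi_i$, the claim follows by summing over the cells. □

The next example shows that even an offline direct schedule cannot do much better.

**Example 1.** Fix an even integer $P\ge2$. The gadget $D_0$ has one arc, one slot and no passengers.

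The gadget $D_d$ has $2P$ consecutive *blocks*, each as wide as $D_{d-1}$. It lasts $T_d=P^d$ slots, divided into $P$ *phases* of $M=T_{d-1}$ slots. Its passengers are the following:

- In every odd phase, a copy of $D_{d-1}$ runs in each of the $P$ right blocks.
- In every even phase, a copy of $D_{d-1}$ runs in each of the $P$ left blocks.
- At the start of every odd phase, $\kappa M$ *through passengers* are released. Their route is the whole gadget.

The adversary carries the through passengers over the left half in their odd phase and over the right half in the next phase, $\kappa$ per slot. It serves the copies recursively. This schedule has capacity $\kappa$ and at most one transfer per passenger.

The through passengers cost at most $(P/2)\cdot\kappa M\cdot 2M=\kappa T_d^2/P$, and there are $P^2$ copies. By induction, the total flow time is at most $d\,\kappa T_d^2/P$.

**Theorem 1.** *Let $k$ and $\mathrm{Cap}$ be arbitrary.*

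*(a) For $s\ge8$, there is a deterministic online algorithm with $sk$ vehicles that produces direct schedules and is $34\,(2n)^{1/\lfloor s/8\rfloor}$-competitive.*

*(b) If $n\ge4^{32s}$, every algorithm with $sk$ vehicles that produces direct schedules has ratio at least $n^{1/(32s)}/128$. This holds even if it knows $\sigma$ in advance and the optimum uses at most one transfer per passenger.*

*In particular, for direct schedules $s=\Theta(\log n)$ is necessary and sufficient for a constant ratio.*

*Proof.* (a) Unroll the circuit over two laps. Every route becomes an interval on a line with $2n$ arcs. A passenger released at time $\theta_j$ gets the release slot $r_j=\lfloor\theta_j/|C|\rfloor+1$.

Run SIB with $K=\lfloor s/8\rfloor$ and $B=\lfloor(2n)^{1/K}\rfloor+1$. The passengers of slot $t$ are served by $4Kk$ vehicles that leave $v_0$ at time $t|C|$ and drive two laps. Two such groups of vehicles alternate. The journey time of $j$ is at most $(F_j+2)|C|$.

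In an optimal schedule, assign a crossing that starts at time $\theta$ to slot $\lfloor\theta/|C|\rfloor+1$. This gives a slot schedule of capacity $\kappa$ with total flow time at most $OPT(\sigma)/|C|+2m$. By Lemma 2,

$$ALG(\sigma)\le 8B\bigl(OPT(\sigma)+2m|C|\bigr)+2m|C|\le 17B\bigl(OPT(\sigma)+m|C|\bigr).$$

Finally, $B\le2(2n)^{1/K}$.

(b) For a direct slot schedule, let $U$ be the sum, over the slots of $D_d$, of the largest number of its passengers crossing one arc. We claim that

$$U+W/T_d\ge d\,\kappa T_d/8 .$$

This is trivial for $d=0$. For $d\ge1$, the largest load in a slot is at least the number of through passengers served in it, plus the average of the largest loads of the $P$ running copies. Since $T_d=PM$, induction shows that the copies contribute at least

$$\frac1P\cdot P^2\cdot\frac{(d-1)\kappa M}{8}=\frac{(d-1)\kappa T_d}{8} .$$

At least $\kappa T_d/4$ through passengers are released in the first $P/2$ phases. Each is either served during the gadget and adds $1$ to $U$, or adds at least $1/2$ to $W/T_d$. This proves the claim.

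Now take $d=32s$, and let $P$ be the largest even integer with $(2P)^d\le n$. Then $P\ge n^{1/(32s)}/4$.

Lemma 1 gives $U\le2s\kappa T_d$, so the claim yields $W\ge2s\kappa T_d^2$. The adversary pays at most $32s\kappa T_d^2/P$. By (1), $c\ge P/32$. □

### 4.2 Tram mode with transfers

An online algorithm with transfers can imitate the adversary of Example 1. It lets a passenger wait in front of a congested place and cross once the congestion has moved elsewhere. To prevent this, we make the congestion move only to the right, so that it stays ahead of the passenger.

**Lemma 3.** *Let $c_{t_1}\le\dots\le c_{t_2}$ be arcs on the route of a passenger. Suppose that the passenger has not crossed $c_{t_1}$ before slot $t_1$ and has arrived by the end of slot $t_2$. Then, for some $t$ with $t_1\le t\le t_2$, it crosses $c_t$ in slot $t$.*

*Proof.* Take the first $t\ge t_1$ such that $c_t$ has been crossed by the end of slot $t$. If $t=t_1$, we are done. Otherwise $c_{t-1}\le c_t$ had not been crossed by the end of slot $t-1$, and so neither had $c_t$. □

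The adversary releases passengers on $N$ layers of nested routes and secretly selects one layer. It serves that layer at once and then blocks it with moving congestion. The shorter routes are not blocked, so the adversary clears them quickly. The longer routes are blocked too, but they carry far fewer passengers.

**Example 2.** Fix an integer $R\ge2$ and put

$$N=4s,\qquad P=NR^{N+1},\qquad \ell_g=P/R^g\quad(1\le g\le N).$$

Note that $N\le\ell_g\le P/2$.

The random gadget $E_0$ has one arc, one slot and no passengers. For $d\ge1$, the gadget $E_d$ lasts $T_d=P^d$ slots, divided into $P$ phases of $M=T_{d-1}$ slots.

*Arcs.* A *block* is a run of arcs as wide as $E_{d-1}$. A *lane* is a run of $P$ blocks.

Take a complete $R$-ary tree with layers $1,\dots,N$ below its root, so that layer $g$ has $R^g$ nodes. Each of these nodes has a route:

- The route of a leaf consists of one *leaf arc*, followed by $\ell_N$ lanes of its own.
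- The route of a node in layer $g<N$ consists of the routes of its $R$ children, followed by $\ell_g$ lanes of its own.

Thus every layer owns exactly $P$ lanes. From left to right, the gadget consists of $P$ *left lanes*, the routes of the $R$ nodes of layer 1, and $P$ *right lanes*.

*Passengers.* In the first slot, $\kappa M$ *tree passengers* are released on the route of every node of layers $1,\dots,N$.

A *hidden layer* $h\in\{1,\dots,N\}$ is drawn uniformly. In every phase, exactly $P$ lanes are *active*:

| Phases | Active lanes |
|---|---|
| $1$ | the left lanes |
| $2,\dots,\ell_h+1$ (the *trap*) | the lanes owned by layer $h$ |
| $\ell_h+2,\dots,P$ | the right lanes |

A lane that is active in phase $i$ runs an independent copy of $E_{d-1}$ in its $i$-th block during that phase.

*Checkpoint.* For the analysis, we also draw one arc $c_t$ for every slot $t$. This *checkpoint* is not revealed to the algorithm. In $E_0$ it is the only arc.

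For $E_d$, choose a uniform leaf, and let $v$ be its ancestor in layer $h$ (the leaf itself if $h=N$). Choose uniformly one left lane, one lane owned by $v$, and one right lane. In every phase, the checkpoint follows the checkpoint of the copy running in the chosen active lane. There is one exception: with probability $1/N$, it stays on the chosen leaf arc throughout phase 1.

The sequence $(c_t)$ is non-decreasing. Indeed, successive copies in a lane use successive blocks, and the chosen leaf arc lies to the left of the lanes owned by $v$.

We first bound the cost of the adversary.

**Lemma 4.** *Every realization of $E_d$ has a direct slot schedule of capacity $\kappa$ that ends within the gadget and has total flow time at most $6d\,\kappa T_d^2/(PR)$. In each slot, it serves groups of $\kappa$ passengers with a common route, and the routes of these groups are disjoint.*

*Proof.* Serve the copies recursively. The routes of one layer are disjoint, so a layer can be served in one phase, with $\kappa$ passengers per route and slot. Serve the layers as follows:

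- Layer $h$ is served in phase 1. Its routes avoid the left lanes.
- Layers $h+1,\dots,N$ are served in phases $2,\dots,N-h+1$. These phases belong to the trap, and these routes avoid the lanes owned by layer $h$.
- Layers $1,\dots,h-1$ are served in phases $\ell_h+2,\dots,\ell_h+h$, where $\ell_h+h\le P$. Their routes avoid the right lanes.

The layers $g\ge h$ have at most $2R^N\kappa M$ passengers, each with flow time at most $NM$. They cost at most $2(P/R)\kappa M^2$.

The layers $g<h$ have at most $2R^{h-1}\kappa M$ passengers, each with flow time at most $2\ell_hM$. They cost at most $4(P/R)\kappa M^2$.

Together this is $6\kappa T_d^2/(PR)$. There are $P^2$ copies and $T_d^2=P^2T_{d-1}^2$, so the bound follows by induction. □

Let $X$ be the number of pairs $(j,t)$ such that passenger $j$ of the gadget crosses $c_t$ in slot $t$. The next lemma shows that an online algorithm must either send many passengers over the checkpoint or accept a large backlog.

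**Lemma 5.** *Every online slot schedule for $E_d$, of any capacity and possibly randomized, satisfies*

$$\mathbb E\bigl[X+W/T_d\bigr]\ge a_d\,\kappa T_d,\qquad\text{where } a_d=N\Bigl(1-\bigl(1-\tfrac1{NP}\bigr)^d\Bigr).$$

*Proof.* We may fix the random choices of the algorithm. We use induction on $d$, the case $d=0$ being trivial. The passengers of the copies and the tree passengers contribute separately to $X+W/T_d$.

*The copies.* Fix one copy and all randomness outside it. The moves of its passengers form an online schedule for that copy. By induction, its own quantities $X'$ and $W'$ satisfy $\mathbb E[X'+W'/M]\ge a_{d-1}\kappa M$.

In a phase other than the first, the checkpoint follows each of the $P$ running copies with probability $1/P$. Given $h$, this choice is independent of the instance. Since $T_d=PM$, these copies contribute at least

$$\frac1P\sum_{\text{copies}}\mathbb E[X'+W'/M]\ge a_{d-1}\kappa M .$$

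In phase 1, the same argument gives $(1-1/N)\,a_{d-1}\kappa M$. In total, the copies contribute at least $(P-1/N)\,a_{d-1}\kappa M$.

*The early tree passengers.* Call a passenger of a node $u$ *early* if, during phase 1, it crosses the first arc of the lanes owned by $u$. Let $R^ge_g$ be the number of early passengers in layer $g$.

An early passenger of $u$ crosses, during phase 1, the leaf arc of every leaf in the subtree of $u$. If $u$ is in layer $g$, the checkpoint stays on one of these arcs with probability $R^{-g}/N$. Hence the early passengers contribute at least $\frac1N\sum_g\mathbb E[e_g]$ to $\mathbb E[X]$.

The requests released in phase 1 are independent of $h$. Since the algorithm is online, so are $e_1,\dots,e_N$. This contribution is therefore at least $\mathbb E[e_h]$.

*The other passengers of the hidden layer.* Fix the instance, and hence the run of the algorithm. Layer $h$ has $R^h(\kappa M-e_h)$ passengers that are not early. Consider one of them, belonging to the node $u$.

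- If it has not arrived by the end of the trap, it contributes at least $\ell_hM/T_d=R^{-h}$ to $W/T_d$.
- Otherwise, note that with probability $R^{-h}$ the checkpoint spends the trap in a lane owned by $u$. This lane lies on the passenger's route, and the passenger has not entered it before the trap. By Lemma 3, it then crosses the checkpoint during the trap. So it contributes at least $R^{-h}$ to the expectation of $X$.

These passengers thus contribute at least $\kappa M-\mathbb E[e_h]$. Together with the early ones, the tree passengers contribute at least $\kappa M$.

Adding the copies gives

$$\mathbb E[X+W/T_d]\ge\Bigl(\bigl(1-\tfrac1{NP}\bigr)a_{d-1}+\tfrac1P\Bigr)\kappa T_d=a_d\,\kappa T_d. \qquad\square$$

**Lemma 6.** *Let $\kappa\ge1$ be any integer and let $\log n\ge2^{24s}$. For every randomized online algorithm producing slot schedules of capacity $s\kappa$, there is an instance with at most $n$ arcs on which*

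$$\mathbb E[W]\ge\tfrac1{48}(\log n)^{1/(24s)}\,F^* .$$

*Here $F^*$ is the total flow time of the direct schedule from Lemma 4.*

*Proof.* Put $R=\lfloor(\log n)^{1/(24s)}\rfloor\ge2$ and $d=NP$.

We first check that $E_d$ fits on the line. If $n_i$ is the number of arcs of $E_i$, then

$$n_i=(N+2)P^2\,n_{i-1}+R^N\le P^3n_{i-1}.$$

We have $128\le P\le R^{2N}$, and therefore

$$\log n_d\le3NP\log P\le P^3\le R^{24s}\le\log n .$$

Next, $a_d\ge N(1-1/e)\ge2s$. The checkpoint is a single arc in each slot, so $X\le s\kappa T_d$. Lemma 5 gives $\mathbb E[W]\ge s\kappa T_d^2$. In particular, this holds for some fixed realization of $E_d$, with the expectation taken over the algorithm only.

By Lemma 4, this realization has $F^*\le24s\kappa T_d^2/R$. Hence $\mathbb E[W]\ge(R/24)F^*$, and $R\ge\frac12(\log n)^{1/(24s)}$. □

**Theorem 2.** *Let $k$, $\mathrm{Cap}$ and the arc lengths be arbitrary, and let $\log n\ge2^{24s}$. Every randomized online algorithm for $sk$ vehicles in tram mode, with arbitrarily many transfers, has competitive ratio at least*

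$$\tfrac1{96}(\log n)^{1/(24s)},$$

*even against the direct optimum. Consequently, a ratio $c\ge2$ requires $s=\Omega(\log\log n/\log c)$.*

*Proof.* The bound follows from Lemma 1, Lemma 6 and (1). For the consequence, either $\log n<2^{24s}$, or the bound gives $\log\log n\le24s\log(96c)$. □

**Remark.** The proof uses only that at most $s\kappa$ passengers enter an arc per time window of length $|C|$. It therefore also applies when the factor $s$ is spent on larger or faster vehicles.

### 4.3 Line networks and nested routes

In the packet forwarding model of [1], unit packets are released over time on a line with $n$ links. Each is sent to the right towards its destination and may be stored at any router. A link transmits one packet at a time, without interruption. This takes one time unit for the optimum and $1/s$ time units for an algorithm with speed $s$.

**Theorem 3.** *If $\log n\ge2^{48s}$, every randomized online algorithm with speed $s$ has competitive ratio at least $\frac1{48}(\log n)^{1/(48s)}$ for the average flow time on a line with $n$ links. In particular, no algorithm is $O(1)$-speed $O(1)$-competitive.*

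*Proof.* Take $\kappa=n$, and identify slot $t$ with the time window $[2nt,\,2n(t+1))$. Each passenger becomes a packet, released at the start of its release slot.

In the schedule of Lemma 4, the packets of one slot form groups of $n$ packets on disjoint routes. By pipelining, a unit-speed network delivers them within $2n-1$ time units. So the optimal total flow time is at most $2nF^*$.

For the online algorithm, assign each transmission to the window in which it starts. A link starts at most $2ns=2s\kappa$ transmissions per window. This gives an online slot schedule of capacity $2s\kappa$, and the total flow time of the packets is at least $2nW$. Apply Lemma 6 with $2s$ in place of $s$. □

Call a slot instance *nested* if any two distinct routes are either disjoint, or one contains the other and has at least twice as many arcs. The instances of Example 2 are nested.

For such instances and a direct optimum, a power of $\log n$ is the correct order of the ratio for every fixed $s\ge2$. We show this for $\kappa=1$, using the max-weight rule and the quadratic potential of Tassiulas and Ephremides [13].

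**Proposition 1.** *On nested slot instances with $n$ arcs, there is an online direct schedule of capacity $2$ whose total flow time is at most $\frac92(1+\log n)$ times that of any direct schedule of capacity $1$.*

*Proof.* After the releases of slot $t$, let $Q_I$ and $Q_I^*$ be the numbers of passengers waiting on route $I$ in the online schedule and in the comparison schedule. Choose a family $A$ of disjoint routes with waiting passengers that maximizes $\mu_t=\sum_{I\in A}Q_I$. Serve $\min\{2,Q_I\}$ passengers of each $I\in A$.

Let $A^*$ be the family of routes served by the comparison schedule, and put $z_I=\max\{0,Q_I-Q_I^*\}$. Releases do not change $z_I$. After the slot, its new value is at most $|z_I-2\cdot\mathbf 1_{I\in A}+\mathbf 1_{I\in A^*}|$. Moreover,

$$\sum_{I\in A^*}z_I\le\mu_t\qquad\text{and}\qquad\sum_{I\in A}z_I\ge\mu_t-\sum_IQ_I^* .$$

So $\sum_Iz_I^2$ increases by at most $-2\mu_t+4\sum_IQ_I^*+4|A|+|A^*|$.

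The potential starts at zero and is nonnegative. Summing over all slots gives $2\sum_t\mu_t\le4F^*+5m\le9F^*$, where $F^*$ is the total flow time of the comparison schedule.

Distinct routes with the same value of $\lfloor\log|I|\rfloor$ are disjoint. Hence at most $(1+\log n)\mu_t$ passengers wait in slot $t$, which proves the claim. □

## 5 Concluding Remarks

The table summarizes the results for the total journey time in tram mode, against an optimum that may use transfers. The ratios refer to fixed $s\ge8$ and large $n$. All upper bounds are attained by SIB.

| Operator | Best ratio with $sk$ vehicles | $s$ needed for a constant ratio |
|---|---|---|
| offline, direct | $n^{\Theta(1/s)}$ | $\Theta(\log n)$ |
| online, direct | $n^{\Theta(1/s)}$ | $\Theta(\log n)$ |
| online, with transfers | between $(\log n)^{\Omega(1/s)}$ and $n^{O(1/s)}$ | between $\Omega(\log\log n)$ and $O(\log n)$ |

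The lower bounds are asymptotic and need circuits far larger than an industrial site. They exclude guarantees that are independent of the number of stations, but they do not predict the behavior on small circuits.

The last row of the table is not tight. The following questions remain open:

- Does $s=O(\log\log n)$ suffice for a constant ratio when transfers are allowed?
- Does a constant $s$ give a polylogarithmic ratio for arbitrary routes? By Theorem 1, such an algorithm would have to use transfers.
- What are the corresponding bounds in elevator mode, where vehicles may reverse?
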